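# Spectral clustering on level sets and the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectral clustering with a vanishing scale $h$ for densities with Gaussian-type tails, such as Gaussian mixtures. The observations outside a density level set of level $t_n$ are removed, and the eigenvectors are computed on the largest connected component of the neighborhood graph of the remaining points. Let $a_c$ be the critical intensity of continuum percolation. If $t_n\to0$ and $\liminf nh^dt_n>a_c$, we prove that the eigenvalues and eigenvectors converge to those of a weighted Laplacian on $\mathbb R^d$. In every sufficiently large dimension, we prove that the constant $a_c$ is sharp. Below it, and in particular when no level set is extracted, the largest component itself has polynomially many spurious eigenvalues, and the representation of the data in the feature space collapses. Thus discarding the small components is not a substitute for the level set step.

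## 1 Introduction

Spectral clustering partitions a sample by means of the leading eigenvectors of a random walk on a neighborhood graph. Its convergence at a fixed scale $h$ is due to von Luxburg et al. (2008). When $h\to0$, the limit is a weighted Laplacian; see García Trillos and Slepčev (2018) and Calder and García Trillos (2022). These last results require a density bounded from below on a compact domain. When the density has tails, the graph is disconnected unless $h$ decreases very slowly (de Kergorlay, 2021), and each component contributes an eigenvalue equal to $1$.

Pelletier and Pudlo (2011), building on the definition of a cluster by Hartigan (1975), propose to keep only the observations in a level set of the density. They prove consistency for a fixed level $t>0$ and a fixed scale, and Hofmeyr (2019) treats a fixed level with a vanishing scale. Pelletier and Pudlo ask what happens when $h\to0$ and $t=0$, that is, without their preprocessing. For a Gaussian sample, Ding and Hu (2025) show that the limit eigenvalues are present in the spectrum, but only after a random number of others, a number defined in terms of the limit. Their result does not say which eigenvectors an algorithm should use.

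The obvious remedy is to discard the small components. There are good reasons to expect this to work. By Hartigan (1981) and Penrose (1995), the large components already select a level set, namely the region where the graph percolates, whose level is $a_c/(nh^d)$. Moreover, for a uniform density, the giant component has relaxation time of the diffusive order $h^{-2}$ throughout the supercritical phase (Kiwi et al., 2025; Haaland and Šarković, 2025), and its Dirichlet spectrum converges (Armstrong and Venkatraman, 2023).

In this paper we show that the remedy fails in high dimension, and we determine how much preprocessing is needed. The algorithm is inconsistent when the level is a constant factor below $a_c/(nh^d)$. It is consistent when the level is a constant factor above it and tends to zero.

The obstruction lies on the surface where the local intensity crosses $a_c$. This is the front of gradient percolation, studied in the plane by Sapoval et al. (1985) and Nolin (2008). That dangling sets harm spectral clustering is known for sparse networks (Zhang and Rohe, 2018). Here a dangling set must retain the walk for more than $h^{-2}$ steps, which requires near-critical clusters of polynomial size. Bounding an escape time by volume times resistance is the approach of Kozma and Nachmias (2009). The squared logarithm that we obtain has a counterpart for near-critical Erdős–Rényi graphs in Ding et al. (2012).

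Section 2 describes the setting and the algorithm, and Section 3 states the results. The proofs occupy Sections 4, 5 and 6. The facts that we need about continuum percolation and nonlocal energies are collected in Appendices A and B.

## 2 Spectral clustering algorithm

### 2.1 Mathematical setting and assumptions

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, where $d\ge2$ is fixed, and set $\mathcal L(t)=\{f\ge t\}$. The closed unit ball is $B$ and its volume is $\omega$. Constants $c,C>0$ may depend on $d$ and on the constants in the assumptions. We write w.h.p. for "with probability tending to one".

> **Assumption 1.** $f=\mathrm e^{-U}$ with $U$ of class $\mathcal C^2$, and for some positive $c_0,C_0,R_0$: *(i)* $|\nabla U(x)|\le C_0(1+|x|)$; *(ii)* $x\cdot\nabla U(x)\ge c_0|x|^2$ for $|x|\ge R_0$; *(iii)* $\nabla^2U\le C_0I_d$.

For a mixture, $\nabla U$ is an average of the gradients of the components, and $\nabla^2U$ is an average of their Hessians minus a covariance matrix. Hence Assumption 1 holds for every finite mixture of nondegenerate Gaussians, and for every compactly supported law convolved with such a Gaussian.

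> **Assumption 2.** The scale $h=h_n$ satisfies $nh^d/\log n\to\infty$ and $\log(1/h)/\sqrt{\log n}\to\infty$.

This covers $h=n^{-\alpha}$ for all $0<\alpha<1/d$.

By Assumption 1, $U(x)\asymp|x|^2$ at infinity, and there are $\theta\in(0,1)$ and $R_1$ such that

$$v\cdot\nabla U(x)<0\quad\text{whenever } |x|\ge R_1/2,\ |v|=1,\ \big|v+x/|x|\big|\le2\theta. \tag{2.1}$$

The algorithm retains the observations in a set $\mathcal L_n$. The next assumption is used only for the consistency result.

> **Assumption 3.** The sets $\mathcal L_n$ are non-random Borel sets, and: *(i)* $\mathcal L((1+\varepsilon_n)t_n)\subset\mathcal L_n\subset\mathcal L((1-\varepsilon_n)t_n)$ with $t_n\to0$ and $\varepsilon_n\to0$; *(ii)* for some $\theta\in(0,1)$ and $R_1$, if $x\in\mathcal L_n$ and $|x|\ge R_1$, then $\mathcal L_n$ contains the cone $\{x+sv:\ 0\le s\le1,\ |v|=1,\ |v+x/|x||\le\theta\}$.

By (2.1), this holds for $\mathcal L_n=\mathcal L(t_n)$ with $t_n\to0$. After conditioning, it also covers $\{\hat f_n\ge t_n\}$ for an estimate built on an independent sample. For this it suffices that $\hat f_n<t_n$ outside $\mathcal L(t_n/2)$, and that $\log(\hat f_n/f)$ and its gradient tend to zero uniformly on that set.

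### 2.2 Algorithm

Join two observations of $\mathcal L_n$ when their distance is at most $h$. Let $J(n)$ index the largest connected component of this graph. For $i,j\in J(n)$, set

$$\mathbf K(i,j)=\mathbf 1\{|X_i-X_j|\le h\},\qquad \mathbf D(i,i)=\sum_j\mathbf K(i,j),\qquad \mathbf Q=\mathbf D^{-1}\mathbf K .$$

With this similarity, no eigenvalue close to $1$ can be blamed on an edge of small weight. Let $1=\lambda_{n,1}>\lambda_{n,2}\ge\cdots$ be the eigenvalues of $\mathbf Q$. The first few eigenvectors $V_{n,k}=\{V_{n,k,j}\}_{j\in J(n)}$ embed the data in the feature space, where they are partitioned.

### 2.3 Quadratic forms and limit operator

Define

$$\langle u,v\rangle_n=\frac1{n^2\omega h^d}\sum_j\mathbf D(j,j)u_jv_j,\qquad E_n(u)=\frac{d+2}{n^2\omega h^{d+2}}\sum_{i,j}\mathbf K(i,j)(u_i-u_j)^2 .$$

We take the $V_{n,k}$ orthonormal for $\langle\cdot,\cdot\rangle_n$. They are the eigenvectors of $E_n$, with eigenvalues

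$$\gamma_{n,k}=2(d+2)h^{-2}(1-\lambda_{n,k}).$$

The limit operator is $-f^{-2}\operatorname{div}(f^2\nabla\,\cdot\,)$ on $L^2(f^2dx)$. Its form is $E(\psi)=\int|\nabla\psi|^2f^2$, and $\mathcal C_c^\infty$ is dense in the form domain. The identity

$$\int\psi^2(2x\cdot\nabla U-d)f^2=2\int\psi\,(x\cdot\nabla\psi)f^2$$

gives $\int|x|^2\psi^2f^2\le C\big(E(\psi)+\int\psi^2f^2\big)$. By Rellich's theorem the spectrum is discrete, and we denote it by $0=\gamma_1<\gamma_2\le\cdots$. The eigenfunctions are continuous.

## 3 Main results

Let $a_c=a_c(d)$ be the critical intensity for percolation of a homogeneous Poisson process whose points are joined at distance at most $1$.

**Theorem 3.1 (Spurious eigenvalues).** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and suppose that Assumptions 1 and 2 hold. Let $\mathcal L_n$ be any sets, possibly data dependent, containing $\mathcal L(a_0/(nh^d))$ for some fixed $a_0<a_c$; for instance $\mathcal L_n=\mathbb R^d$. Then w.h.p.*

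$$\gamma_{n,k}\le C\,\frac{\log(nh^d)}{\log^2(1/h)}\qquad\text{for all }k\le h^{-(d-15)} .$$

*The right-hand side tends to zero.*

**Theorem 3.2 (Spectral convergence).** *Let $d\ge2$. Suppose that Assumptions 1, 2 and 3 hold and that $\liminf nh^dt_n>a_c$. Then, for every fixed $k$ and $r$, in probability,*

$$\gamma_{n,k}\to\gamma_k\qquad\text{and}\qquad \inf_\psi\ \frac1n\sum_{j\in J(n),\,|X_j|\le r}\big(V_{n,k,j}-\psi(X_j)\big)^2\to0,$$

*where $\psi$ ranges over the normalized eigenfunctions associated with $\gamma_k$.*

Thus, if $d\ge d_0$ and $\mathcal L_n=\mathcal L(a/(nh^d))$, the algorithm is consistent for $a>a_c$ and inconsistent for $0\le a<a_c$. In both cases the graph that it uses is connected and contains all but $o(n)$ observations. The consequences for clustering are as follows.

**Corollary 3.3.**

1. *In the setting of Theorem 3.2, suppose that $\gamma_2$ is simple, with eigenfunction $\psi_2$. For a suitable sign of $V_{n,2}$, the proportion of indices with $V_{n,2,j}\psi_2(X_j)<0$ tends to zero in probability.*
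2. *In the setting of Theorem 3.1, for every fixed $k\ge2$ and $r$, $\frac1n\sum_{j\in J(n),|X_j|\le r}V_{n,k,j}^2\to0$ in probability.*
3. *In the setting of Theorem 3.1, split the data by thresholding $V_{n,2}$ at the value with the smallest normalized cut, as in Shi and Malik (2000). Then one of the two groups contains a proportion of the sample tending to one in probability.*

The idea behind Theorem 3.1 is the following. Measure lengths in units of $h$, and let $1/N$ be the gradient of the intensity at the front. Clusters with mean size $\chi\asymp N^{2/3}$ barely feel this gradient. The large ones have volume $\chi^2$ and resistance $\chi$, so they retain the walk for $\chi^3\asymp N^2$ steps, which is just too short. We show that a chain of $L$ such clusters can be folded into a region of size $\sqrt\chi$ at a cost of only $\mathrm e^{-CL}$. Taking $L\asymp\log N$ gives an escape time $N^2\log^2N$, which is long enough.

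Two questions are left open. The first is the boundary case $nh^dt_n\to a_c$. The second is the range of dimensions in Theorem 3.1. Our $d_0$ comes from the lace expansion and is not explicit, and we make no claim about the necessity of the preprocessing in low dimension.

## 4 Proof of the existence of spurious eigenvalues (Theorem 3.1)

### 4.1 Preliminaries

This paragraph is also used in Section 5. Divide all lengths by $h$. Points are now joined at distance at most $1$, and the sample has intensity $\rho(y)=nh^df(hy)$. Let $\ell$ be the power of two in $[\log^2n,2\log^2n)$. By Assumption 2, $h\ell^p\to0$ for every $p$.

Call a sequence $R=R_n\to\infty$ *slow* if $nh^d\min_{4RB}f/\log n\to\infty$ and $4RB\subset\mathcal L_n$ for large $n$. Slow sequences exist in the settings of both theorems. W.h.p., every cube of a grid of side $1/(2\sqrt d)$ contained in $(4R/h)B$ is occupied. The observations in $(3R/h)B$ then lie in one component. There are $n-o(n)$ of them, so this is the component indexed by $J(n)$.

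Take a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$. For a function or a constant $\sigma\ge0$, let $\mathcal P_\sigma$ be the projection on $\mathbb R^d$ of the points below the graph of $\sigma$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984). We may therefore assume that w.h.p. the rescaled sample coincides with $\mathcal P_\rho$ outside $(R/2h)B$.

In the rest of this section, $d\ge38$ is large enough for Appendix A.2 to apply. We use its notation: $\mathcal C$ is the cluster of the origin, $G$ its mean measure, $\chi$ its mean size, $p_\sigma$ its density, and $A^+=A+B$.

### 4.2 Construction of traps

**Lemma 4.1.** *There is a constant $C_1$ such that the following holds. Let $a\in[a_c/2,a_c)$, $\chi=\chi(a)$, and let $L\ge C_1$ be a multiple of $3$ with $25^L\le\chi$. Call a finite connected set $T\ni0$ a* trap *if*

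1. $|T|\le C_1L\chi^2$ *and* $\sum_{x\in T}|x|^2\le C_1L\chi^3$;
2. *for every $w\in T$ there is a nonzero function $u$ on $T$, vanishing on $T\cap(w+B)$, such that*
$$\sum_{\text{edges }xy}(u(x)-u(y))^2\le C_1L^{-2}\chi^{-3}\sum_xu(x)^2 .$$

*Then $P_a(\mathcal C\text{ is a trap})\ge C_1^{-L}\chi^{-1}$.*

**Proof.** Note that $\chi$ is large when $C_1$ is large.

*Step 1: links.* A *link* is a random pair $(A,b)$, with $b\in A$, whose law is given by

$$\mathbb E\,F(A,b)=\chi^{-1}E_a\sum_{b\in\mathcal C}F(\mathcal C,b).$$

The end $b$ has law $G/\chi$. By (A.4), the mean measures of $A$ and $A-b$ are at most $G*G$. Those of $A\setminus\{0\}$ and $(A-b)\setminus\{0\}$ are therefore at most $H=G*G-\delta_0$.

A *pivot* is a point of $A\setminus\{0,b\}$ whose removal separates $0$ from $b$. Let $\Delta$ be the sum of the degrees of the pivots. A shortest path from $0$ to $b$ passes through each pivot $w$ and contains exactly two neighbors of $w$. It provides disjoint connections from $w$ to $0$ and to $b$, which survive the removal of any other neighbor of $w$. The Mecke formula and the BK inequality give $\mathbb E\Delta\le(2+a\omega)\chi$.

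By Lemma A.1, $\mathbb E|b|^2\le C\chi$ and $\mathbb E\sum_{x\in A}|x|^2\le C\chi^3$. Also $\mathbb E|A|\le\chi^2$, $\mathbb P(b=0)=1/\chi$, and

$$\mathbb P(|A|\le m)\le\chi^{-1}\sum_{j\le m}P_a(|\mathcal C|\ge j)\le C\sqrt m/\chi .$$

So, for a large constant $K$, with probability at least $0.9$ the link is *regular*, meaning that

$$0<|b|^2\le K\chi,\qquad K^{-1}\chi^2\le|A|\le K\chi^2,\qquad\sum_{x\in A}|x|^2\le K\chi^3,\qquad\Delta\le K\chi .$$

Regularity and the law of a link are invariant under rotations. Hence, for a large constant $K'$,

$$\mathbb P\big(\text{the link is regular and }|s+b|\le K'\sqrt\chi\big)\ge2/5\qquad\text{whenever }|s|\le K'\sqrt\chi. \tag{4.1}$$

*Step 2: chains.* Take independent links $(A_i,b_i)$, $1\le i\le L$. Set $s_0=0$, $s_i=s_{i-1}+b_i$ and $T_i=s_{i-1}+A_i$. They form a *chain* if

- (a) each link is regular and each $|s_i|\le K'\sqrt\chi$;
- (b) $\operatorname{dist}(T_i\setminus\{s_i\},T_{i+1}\setminus\{s_i\})>1$ for all $i<L$;
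- (c) $\operatorname{dist}(T_i,T_j)>1$ for $j\ge i+2$.

For a given $i$, the failure of (b) depends only on links $i$ and $i+1$. Its probability is at most $H*H(B)\le1/25$, by Lemma A.1. Let $q_i$ be the probability that the first $i$ links satisfy (a) and (b). By (4.1),

$$q_0=1,\qquad q_1\ge\tfrac25,\qquad q_{i+1}\ge\tfrac25q_i-\tfrac1{25}q_{i-1}.$$

By induction $q_{i+1}\ge q_i/5$, so $q_L\ge5^{-L}$.

For $j\ge i+2$, the three objects $T_i-s_i$, $s_{j-1}-s_i$ and $T_j-s_{j-1}$ are independent, and the second is a nonempty sum of independent vectors of law $G/\chi$. So (c) fails for $(i,j)$ with probability at most $\chi^{-1}\sup_xG^{*5}(x+B)\le C/\chi$. Therefore

$$\mathbb P(\text{chain})\ge5^{-L}-CL^2/\chi\ge5^{-L}/2. \tag{4.2}$$

*Step 3: gluing.* Let $T=\bigcup T_i$ be the union of a chain. Then $|T|-1=\sum(|A_i|-1)$ and $\operatorname{vol}T^+\le\sum\operatorname{vol}A_i^+$. By (A.1), $\prod_ip_a(A_i)\le p_a(T)$.

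The translations have Jacobian one, and the factorials in the reference measure $\mathfrak m$ account for the ways to distribute the points among the links. So integrating over chains amounts to integrating over $T$ and summing over the chains with union $T$. For any measurable family $\mathcal F$ of chains, we get

$$\mathbb P(\mathcal F)\le\chi^{-L}\,E_a\,\#\{\text{chains in }\mathcal F\text{ with union }\mathcal C\}. \tag{4.3}$$

We now count the chains with a given union $T$. There are at most $|T|$ choices for $s_L$. By (b) and (c), the points separating $0$ from $s_L$ in $T$ are exactly $s_1,\dots,s_{L-1}$ and the pivots of the links. They are linearly ordered, and there are at most $2KL\chi$ of them. This leaves at most $C^L\chi^{L-1}$ choices for $s_1,\dots,s_{L-1}$.

Each component of $T\setminus\{s_0,\dots,s_L\}$ is adjacent to some $s_i$, and then lies in $T_i$ or in $T_{i+1}$. At most $3^d$ components are adjacent to a given point. Altogether there are at most $|T|C^L\chi^{L-1}$ chains with union $T$.

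Write $L=3I$, and let $M$ be the total number of pivots of the links $I+1,\dots,2I$. Let $\delta$ be a small constant, with $\delta\chi\ge1$. If $M\le\delta I\chi$, then once the other $s_i$ are chosen, $s_{I+1},\dots,s_{2I-1}$ are chosen among at most $2\delta I\chi$ points. The count improves to $|T|C^L\chi^{L-1}\delta^{I-1}$, with $C$ independent of $\delta$. By (4.3), these chains have probability at most $C^L\delta^{I-1}$, which is at most $5^{-L}/4$ for $\delta$ small.

Apply (4.2) and (4.3) to the remaining chains, whose unions have at most $KL\chi^2$ points. We obtain

$$P_a\big(\mathcal C\text{ is the union of a chain with }M>\delta I\chi\big)\ge C^{-L}\chi^{-1}.$$

*Step 4: such a union is a trap.* Property 1 follows from (a). For each of the $M$ middle pivots $z$, let $S_z$ be the component of $T\setminus\{z\}$ containing $s_L$. Set $g=\sum_z\mathbf 1_{S_z}$.

Then $g=0$ on the first $I$ links and $g=M$ on the last $I$ links. Each of these two groups has at least $cL\chi^2$ points. Along an edge, $g$ changes by at most $1$, and it changes only along edges incident to a pivot. There are at most $KL\chi$ such edges.

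Given $w$, take $u=(|g-g(w)|-1)_+$. This function vanishes on $T\cap(w+B)$, and its energy is at most $KL\chi$. It is at least $M/2-1$ on one of the two groups, so $\sum u^2\ge cL^3\chi^4$. $\square$

### 4.3 Attaching the traps

**Lemma 4.2.** *Let $r$ be large and let $v$ be a unit vector. With probability at least $cr^{-6}$, the process $\mathcal P_{a_c}$ has a path in the interior of $rB$ from $(r-\frac12)v+\frac18B$ to $0.95\,rB$.*

**Proof.** By (A.2) and Lemma A.1, we may choose $a<a_c$ with $\chi\asymp r^2$ and $G(rB)\le\chi/2$. Let $\mathcal D=\{\operatorname{diam}\mathcal C\ge r/10\}$. Then $E_a[|\mathcal C|;\mathcal D]\ge\chi/2$. By (A.4), $E_a|\mathcal C|^2\le\chi^3$. Hölder's inequality gives $E_a[|\mathcal C|^{-1};\mathcal D]\ge\chi^{-3}/8$. So $\mathcal P_a$ has on average at least $cr^{-6}$ components of diameter at least $r/10$ per unit volume.

Each of them contains a path from some $p$ to some $q$, with $D=|q-p|\in[r/10,r/10+1]$, that stays in $p+DB$. Consider centers $p+s\nu$, where the unit vector $\nu$ makes an angle at most $\pi/4$ with $q-p$. The largest distance from such a center to the path is a $1$-Lipschitz function of $s$ with values in $[s,s+D]$. It belongs to $(r-1,r)$ for a set of $s\in[r-1-D,r]$ of length at least $1$. For these $s$,

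$$|q-p-s\nu|^2\le s^2-\sqrt2\,sD+D^2\le(s-D/2)^2\le(0.95\,r)^2 .$$

These centers fill a volume at least $cr^{d-1}$. By stationarity, the shell $\{r-1<|x|<r\}$ contains on average at least $cr^{d-7}$ points of $\mathcal P_a$ that are connected to $0.95\,rB$ in the interior of $rB$.

By the Mecke formula, rotation invariance and monotonicity, with probability at least $cr^{-6}$ the process $\mathcal P_{a_c}$ has a path in the interior of $rB$ from $rv+2B$ to $0.95\,rB$. Require in addition that every cube of a fixed fine grid contained in $(rv+4B)\cap rB$ be occupied. This increasing event has probability at least $c$, and it connects the path to $(r-\frac12)v+\frac18B$. The Harris inequality completes the proof. $\square$

**Proposition 4.3.** *Let $N\to\infty$, let $\rho=\rho_N$ be bounded integrable intensities, and set $\rho'=(1-N^{-2})\rho$. Suppose that there are a constant $a_1>a_c$ and sets $Z$ of volume at least $cN^{d-1}$ such that, for each $z\in Z$:*

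1. *$|\rho'(y)-a_c|\le C(1+|y-z|)/N$ for $|y-z|\le N^{0.8}$;*
2. *there is a point $\bar z$, measurable in $z$, with $|\bar z-z|=N$, such that $\rho'\ge a_c$ on $\bar z+NB$ and $\rho'\ge a_1$ on $\bar z+0.99NB$.*

*Then w.h.p. $\mathcal P_\rho$ contains at least $N^{d-14}$ connected sets $T$, pairwise at distance more than $1$, with the following properties.*

- *The set $T$ supports a nonzero function $u_T$ whose energy, summed over all edges of $\mathcal P_\rho$, is at most $C(N\log N)^{-2}\sum u_T^2$.*
- *For some $z\in Z$, we have $T\subset z+N^{0.7}B$, and a point of $\mathcal P_\rho$ joins $T$ to a path of $\mathcal P_{a_c}\cap(\bar z+NB)$. This path has diameter at least $N/30$ and ends in $\bar z+0.95NB$.*

**Proof.** *Step 1: change of intensity.* Apply Lemma 4.1 with $a=a_c-N^{-2/3}$, so that $\chi\asymp N^{2/3}$, and with $L\sim c_2\log N$ for a small constant $c_2$. A connected set containing $0$ and reaching a large distance $D$ satisfies $\sum|x|^2\ge cD^3$. Hence traps lie in $N^{0.7}B$.

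Fix $z\in Z$ and set $\sigma=\rho'(z+\cdot)$. For a trap $T$, formula (A.1) gives

$$\frac{p_a(T)^2}{p_\sigma(T)}=p_{a^2/\sigma}(T)\exp\int_{T^+}\frac{(\sigma-a)^2}{\sigma},$$

where $a^2/\sigma$ is extended by zero outside $N^{0.8}B$. Moreover,

$$\int_{T^+}\frac{(\sigma-a)^2}\sigma\le C\sum_{x\in T}\Big(N^{-4/3}+\frac{|x|^2}{N^2}\Big)\le CL .$$

The density $p_{a^2/\sigma}$ has total mass at most $1$. By the Cauchy–Schwarz inequality, for $c_2$ small,

$$P_\sigma(\mathcal C\text{ is a trap})\ge\mathrm e^{-CL}P_a(\mathcal C\text{ is a trap})^2\ge N^{-2}. \tag{4.4}$$

*Step 2: stems.* Condition on the cluster $T$ of $z$ in $\mathcal P_{\rho'}\cup\{z\}$, and suppose that $T-z$ is a trap. Let $w$ be the point of $T$ nearest to $\bar z$, and write $w-\bar z=(r+1)v$ with $|v|=1$. Then $N-N^{0.7}\le r+1\le N$.

The interior of $\bar z+rB$ does not meet $T^+$, and the process outside $T^+$ is still Poisson. Set $\mathcal S=\mathcal P_{\min(\rho',a_c)}$. By Lemma 4.2, with conditional probability at least $cN^{-6}$, the process $\mathcal S$ has a path in that open ball from $w-\frac32v+\frac18B$ to $\bar z+0.95\,rB$. We call such a path a *stem* if its component in $\mathcal S$ has at most $N^{13}$ points. By statement 4 of Lemma A.1, this restriction costs at most $CN^{-13/2}$.

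Call a component $T$ of $\mathcal P_{\rho'}$ *equipped* if, for some $z\in T\cap Z$, the set $T-z$ is a trap and has a stem. Let $F$ be the number of equipped components. By (4.4), the Mecke formula and the bound $|T|\le CN^{4/3}\log N$, we have $\mathbb EF\ge N^{d-11}$.

*Step 3: concentration.* Let $D_xF$ be the change in $F$ when a point $x$ is added below the graph of $\rho'$. This modifies a bounded number of components of $\mathcal P_{\rho'}$ and of $\mathcal S$. A set of at most $N^{13}$ points is within distance $2$ of at most $CN^{13}$ components. Hence $|D_xF|\le CN^{13}$.

Fix one stem for each equipped $T$. Adding a point can spoil $T$ only if the point falls in $T^+$ or joins the $\mathcal S$-component of the stem. So $\mathbb E\int(D_xF)_-\,dx\le CN^{13}\mathbb EF$. Removing a point can spoil $T$ only if the point belongs to $T$ or to its stem. By the Mecke formula, the same bound holds for $(D_xF)_+$.

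The Poincaré inequality gives $\operatorname{Var}F\le CN^{26}\mathbb EF$. Since $d\ge38$, w.h.p. $F\ge N^{d-11}/2$.

*Step 4: sprinkling.* The process $\mathcal P_\rho\setminus\mathcal P_{\rho'}$ is independent of the above and has intensity $N^{-2}\rho$. Call an equipped $T$ *attached* if this process has exactly one point $y$ in $T^+$, and $y\in w-0.99v+0.005B$.

This event has conditional probability at least $cN^{-2}$. Each $T^+$ meets at most $N^2$ of the others. By Chebyshev's inequality, w.h.p. at least $N^{d-14}$ components are attached.

The point $y$ is adjacent to $w$ and to the first point of the stem, and it is the only neighbor of $T$ in $\mathcal P_\rho\setminus T$. Let $x\in T$ be adjacent to $y$. Then $|x-w+v|\le1.015$ and $|x-w|\le2$. The choice of $w$ gives $-(x-w)\cdot v\le2/r$. Thus

$$|x-w|^2\le1.015^2-1+4/r<1 .$$

The function given by property 2 of a trap therefore vanishes at all neighbors of $y$. Extending it by zero does not change its energy, and $L^2\chi^3\asymp(N\log N)^2$. $\square$

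### 4.4 Proof of Theorem 3.1

Set $\kappa=\sqrt{\log(nh^d)}$, $N=1/(h\kappa)$, and $Z=\{a_c\le\rho'\le a_c(1+1/N)\}$.

For $z\in Z$ we have $U(hz)=\kappa^2+O(1)$, so $|hz|\asymp\kappa$. By Assumption 1, $|\nabla\log\rho|\le C/N$ on $z+NB$, and $|\nabla\log\rho(z)|\ge c/N$. This gives hypothesis 1 of Proposition 4.3. It also shows that each ray from the origin meets $Z$ in a set of length at least $c$, at distance at least $N$. Hence $\operatorname{vol}Z\ge cN^{d-1}$.

Let $\nu$ be the unit vector in the direction of $\nabla\rho(z)$, and set $\bar z=z+N\nu$. If $z+x\in\bar z+NB$, then $|x|^2\le2N\,x\cdot\nu$. By Assumption 1(iii),

$$\log\frac{\rho(z+x)}{\rho(z)}\ge\frac cN\,x\cdot\nu-\frac{C_0h^2}2|x|^2\ge\Big(c-\frac{C_0}{\kappa^2}\Big)\frac{x\cdot\nu}N .$$

Since $\kappa\to\infty$, hypothesis 2 follows. So Proposition 4.3 applies.

Fix a slow $R$, and note that $Z$ lies outside $(4R/h)B$. Let $q$ be the end of one of the paths in the proposition. We have $\rho\ge a_1$ on $q+0.04NB$. By (2.1), $\rho\ge a_1$ also holds within distance $\ell^2$ of the radial segment from $q$ to the sphere of radius $2R/h$.

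W.h.p., all pairs $(y,\ell)$ with $y\in\mathbb Z^d\cap nB$ are good for $\mathcal P_{a_1}$, in the sense of Appendix A.1. The path lies in $\mathcal P_{a_1}$ and has a piece of diameter at least $\ell/2$ near $q$. Chaining the good cubes along the segment connects it to an observation in $(3R/h)B$.

All the points used lie outside $(R/2h)B$ and, for large $n$, in $\{\rho\ge a_0\}$. They are therefore retained observations, and all the sets $T$ belong to the largest component.

The supports of the $u_T$ are pairwise non-adjacent, and all degrees are at least $1$. By the min-max principle,

$$1-\lambda_{n,k}\le C(N\log N)^{-2}\qquad\text{for }k\le N^{d-14}.$$

Finally, $\log N\sim\log(1/h)$, and $N^{d-14}\ge h^{-(d-15)}$ for large $n$. $\square$

## 5 Proof of the spectral convergence (Theorem 3.2)

### 5.1 Convergence on bounded sets

This paragraph follows the transport method of García Trillos and Slepčev (2018). It applies in the settings of both theorems, and lengths are not rescaled in it.

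By Chernoff's bound and Paragraph 4.1, there are $\delta_n\to0$ and $r_n\to\infty$ such that the following event $\mathcal A_n$ holds w.h.p. In each cube of the grid of side $\delta_nh$ contained in $r_nB$, the number of observations is within a factor $1\pm\delta_n$ of its mean, and all of them are indexed by $J(n)$.

Divide each such cube into parts of equal volume, one for each observation. For a vector $u$, let $\tilde u$ be equal to $u_j$ on the part assigned to $X_j$.

**Lemma 5.1.** *The following statements hold along any sequence of samples in $\mathcal A_n$.*

1. *If $\|u_n\|_n$ and $E_n(u_n)$ are bounded, a subsequence of $\tilde u_n$ converges in $L^2_{\rm loc}$. If $\tilde u_n\to\psi$, then $E(\psi)\le\liminf E_n(u_n)$.*
2. *If $\tilde u_n\to\psi$ and $\tilde u'_n\to\psi'$ in $L^2_{\rm loc}$, then $\langle u_n\mathbf 1_{rB},u_n'\rangle_n\to\int_{rB}\psi\psi'f^2$ for each $r$.*
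3. *If $\psi\in\mathcal C_c^\infty$, then $E_n(\psi)\to E(\psi)$.*
4. *If $o(n^2h^{d+1})$ edges leave $S_n\subset J(n)$, then $\min(|S_n|,n-|S_n|)=o(n)$.*

**Proof.** Locally uniformly, the part assigned to $X_j$ has volume $(1+o(1))/(nf(X_j))$ and lies within $o(h)$ of $X_j$. Hence $\mathbf D(j,j)\sim n\omega h^df(X_j)$. Also, up to factors $1+o(1)$, sums over adjacent pairs lie between the corresponding integrals over $|x-y|\le(1\pm o(1))h$, with weight $n^2f(x)f(y)$. This proves statements 2 and 3.

Statement 1 follows from Theorem B.1 with $p=2$. For the lower bound, apply it on disjoint small balls on which $f$ is almost constant, and use Vitali's covering theorem.

For statement 4, Theorem B.1 with $p=1$ shows that $\tilde{\mathbf 1}_{S_n}$ is relatively compact in $L^1_{\rm loc}$, and that each limit is the constant $0$ or $1$. $\square$

### 5.2 A Poincaré inequality in the tails

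**Proposition 5.2.** *In the setting of Theorem 3.2, let $R$ be slow. W.h.p., every vector $u$ vanishing at the observations in $2RB$ satisfies $\|u\|_n^2\le CR^{-2}E_n(u)$.*

We rescale as in Paragraph 4.1. Set $\mathcal P=\mathcal P_\rho$ and

$$\Omega=\{y:hy\in\mathcal L_n,\ |hy|>R/2\},\qquad\Omega^\circ=\{y:|hy|\ge R,\ y+20\sqrt d\,\ell B\subset\Omega\}.$$

On $\Omega$ we have $\rho\ge a_1$ for some constant $a_1>a_c$, and so $|hy|\le C\sqrt{\log n}$. Hence, near $\Omega$ and over distances up to $\ell^5$, the intensity $\rho$ varies by a factor $1+o(1)$, and the inward direction $-y/|y|$ varies by $o(1)$. All the union bounds below have polynomially many terms in $n$.

Extend $u$ by zero to the other retained observations. Let $\mathcal E(A)$ be the sum of $(u(x)-u(y))^2$ over the edges of $\mathcal P\cap\Omega\cap A$.

*An auxiliary process.* Divide space into cubic *cells* of diameter $\delta$. The constant $\delta$ is small in terms of $\theta$ and satisfies $a_1(1-2\delta)^d>a_c$. Let $\mu_0$ be $a_1$ times the volume of a cell. For a large constant $M$,

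$$\mathbb P(\mathrm{Poisson}(\mu)\ge\mu/M)\ge1-\mathrm e^{-\mu_0}\qquad\text{for all }\mu\ge\mu_0.$$

Indeed, for $\mu\le M$ the left side is $1-\mathrm e^{-\mu}$, and for $\mu>M$ one may use Chebyshev's inequality.

We can therefore couple $\mathcal P$, independently from cell to cell, with a homogeneous Poisson process $\Pi$ of intensity $a_1$, so that every cell in $\Omega$ that meets $\Pi$ contains at least $c\rho$ points of $\mathcal P$. Join the points of $\Pi$ at distance at most $1-2\delta$. This graph is supercritical.

If two cells contain adjacent points of $\Pi$, then all their points of $\mathcal P$ are adjacent. For two such cells $S,S'\subset\Omega$, Jensen's inequality shows that the averages of $u$ satisfy

$$\rho^2(\bar u_S-\bar u_{S'})^2\le C\,\mathcal E(S\cup S'). \tag{5.1}$$

We now use the good pairs of $\Pi$, in the spirit of Antal and Pisztora (1996). W.h.p., $(z,\ell)$ is good for all $z\in\mathbb Z^d\cap nB$, and we work on this event. Let $r(z)$ be the smallest power of two $r\ge1$ such that $(z,s)$ is good for all powers of two $s\in[r,\ell]$; set $r(z)=\ell$ if $(z,\ell)$ is not good. The variable $r(z)$ has an exponential tail, uniformly in $n$.

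Choose a point $p(z)$ on a long path of $\Lambda(z,r(z))$. By chaining, $p(z)$ is connected within $\Lambda(z,4s)$ to the long paths of $\Lambda(z,s)$, for all these $s$. When $\Lambda(z,6\ell)\subset\Omega$, let $g(z)$ be the average of $u$ over the cell of $p(z)$. For $y\in\mathbb R^d$, set $g(y)=g([y])$, where $[y]$ is the nearest lattice point.

**Lemma 5.3.** *W.h.p., for all $u$ as in Proposition 5.2, $\int_{\Omega^\circ}g^2\rho^2\le C(hR)^{-2}\mathcal E(\Omega)$.*

**Proof.** Let $s(z)$ be the maximum of $r(z')$ over the lattice points with $|z'-z|_\infty\le1$. For such $z'$, the points $p(z)$ and $p(z')$ are connected in $\Lambda(z,5s(z))$, through at most $Cs(z)^d$ distinct cells. By (5.1),

$$\rho(z)^2(g(z)-g(z'))^2\le Cs(z)^{2d+1}e(z),\qquad\text{where } e(z)=s(z)^{-d-1}\mathcal E\big(\Lambda(z,6s(z))\big). \tag{5.2}$$

An edge at $x$ contributes to $e(z)$ with weight at most $C(1+|z-x|)^{-d-1}$. Hence $\sum_ze(z)\le C\mathcal E(\Omega)$.

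Set $m=K/(hR)$, with $K$ a large constant. The variables $s(z)^{2d+1}$ have bounded means, are at most $\ell^{2d+1}$, and have range of dependence $C\ell$. Split them into $(C\ell)^d$ independent families and apply Hoeffding's inequality. Since $m$ exceeds every power of $\ell$, we find that w.h.p. their sum over the lattice points within $\sqrt d$ of any segment of length $m$ in $\Omega$ is at most $Cm$. Here it suffices to take a union bound over slightly thicker tubes with lattice endpoints.

For $y\in\Omega^\circ$, set $y'=y-my/|y|$. By Assumption 3(ii), the $20\sqrt d\,\ell$-neighborhood of $[y,y']$ lies in $\Omega$. By Assumption 1(ii), $\rho\ge\rho(y)$ on this segment, and $\rho(y')\ge4\rho(y)$ for $K$ large. Apply (5.2) along the segment, together with the Cauchy–Schwarz inequality:

$$g(y)^2\rho(y)^2\le\tfrac18\,g(y')^2\rho(y')^2+Cm\sum_{z:\ \operatorname{dist}(z,[y,y'])\le\sqrt d}e(z).$$

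The map $y\mapsto y'$ is injective, with Jacobian at least $1/2$. Either $y'\in\Omega^\circ$, or $|hy'|<R$ and $g(y')=0$. A given $z$ appears in the sum for a set of $y$ of volume at most $Cm$. Integrating over $\Omega^\circ$ gives

$$\int_{\Omega^\circ}g^2\rho^2\le\tfrac14\int_{\Omega^\circ}g^2\rho^2+Cm^2\mathcal E(\Omega).\qquad\square$$

The next lemma rules out long dangling paths, including those running along the boundary of the level set.

**Lemma 5.4.** *W.h.p., every point $x$ of the largest component with $|hx|\ge2R$ is connected within $\mathcal P\cap\Omega\cap(x+6d\ell^3B)$ to the cell of $p(z)$, for some lattice point $z\in\Omega^\circ$.*

**Proof.** Fix a possible value $x_0$ of $[x]$, and set $W=\Omega\cap(x_0+5d\ell^3B)$. Fix an orthonormal basis whose first vector is $-x_0/|x_0|$, and one vector $v$ of this basis. We call $y\cdot v$ the height of $y$.

By Assumption 3(ii), there is an open circular cone $\Gamma\subset\{y\cdot v>0\}$, with apex $0$ and unit axis $\nu$, such that $y+(\Gamma\cap2\ell^2B)\subset\Omega$ for all $y\in W$. Its aperture depends only on $\theta$.

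For $y\in W$, set $z=[y+\ell^2\nu]$, which lies in $\Omega^\circ$. Let $A(y)$ be the event that $\Pi$ connects $y+\frac12\nu+\frac14B$ to a long path of $\Lambda(z,\ell)$, within $(y+\frac12\nu+\Gamma)\cap(y+\frac32\ell^2B)$. Since $\delta$ is small, $A(y)$ depends only on cells contained in $y+(\Gamma\cap2\ell^2B)$. If $y\in\mathcal P$ and $A(y)$ occurs, then $y$ is connected in $\mathcal P\cap\Omega$ to the cell of $p(z)$.

We claim that $\mathbb P(A(y))\ge c$. Place along the axis a chain of cubes whose half-sides are powers of two, increasing from a constant $s_0$ to $\ell$, and whose fourfold enlargements lie in the shifted cone. A bounded number of cubes of each size below $\ell$ suffices, together with at most $\ell^2$ cubes of size $\ell$. For $s_0$ large, all are good with probability at least $1/2$.

So the increasing event that $\Pi$ connects the first cube to a long path of the last, within the prescribed region, has probability at least $1/2$. Intersect it with the event that a fine grid in the bounded initial part of the shifted cone is fully occupied. The Harris inequality proves the claim.

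Now reveal $\mathcal P$ in order of increasing height, and reveal $\Pi$ in each cell once that cell has been entirely swept. Let $y_0$ be the $k$-th point of $\mathcal P\cap W$ encountered. For $1\le j\le\ell$, let $y_j$ be the first point, if there is one, such that

- $(y_j-y_0)\cdot v\in[3j\ell^2,3j\ell^2+1]$, and
- $y_j$ is connected to $y_0$ through points of $\mathcal P\cap W$ of no greater height.

The heights of these points are stopping times. The event $A(y_j)$ uses only unrevealed cells, and it is decided before $y_{j+1}$ is met. Hence the probability that all the $y_j$ exist and no $A(y_j)$ occurs is at most $(1-c)^\ell$. W.h.p. this happens for no choice of $x_0$, $v$ and $k\le n$.

Finally, a path from $x$ stopped on leaving $x+4d\ell^3B$ has extent at least $4\ell^3$ in one of the directions $v$. If $y_0$ is its lowest point, then all the $y_j$ exist. So some $A(y_j)$ occurs. $\square$

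**Proof of Proposition 5.2.** W.h.p., each cell within distance $\ell^5$ of $\Omega$ contains at most $C\max(\rho,\ell)$ points of $\mathcal P$, and at least $c\rho$ points if $\rho\ge\ell/2$. Moreover, w.h.p.,

$$\sum_{x\in\mathcal P\cap(y+2\ell^4B)}\deg(x)\le C\rho(y)^2\ell^{4d}\qquad\text{for all }y\in\Omega. \tag{5.3}$$

To see this, bound the left side by $C$ times a sum of squared cell counts. After division by $\rho^2$, these squares are independent, have bounded means, and may be truncated at $C\ell^2$. Hoeffding's inequality and a union bound over lattice centers give (5.3).

Let $x$ be in the support of $u$, and set $B_x=x-\ell^4x/|x|+\frac\theta4\ell^4B$. By Assumption 3(ii), $B_x\subset\Omega^\circ$. We claim that, for $y\in B_x$,

$$\deg(x)(u(x)-g(y))^2\le C\sum_{x'\sim x}(u(x)-u(x'))^2+\ell^C\rho(x)^{-1}\mathcal E(x+2\ell^4B). \tag{5.4}$$

Suppose first that $\rho(x)\le\ell$. Take $z$ from Lemma 5.4. The segment from $z$ to $z-\ell^4x/|x|$ lies in $\Omega^\circ$ and ends in $B_x$. Chaining good cubes along it, and then within $B_x$, connects $x$ to the cell of $p([y])$ inside $x+2\ell^4B$. This ball contains at most $\ell^C$ points, so the Cauchy–Schwarz inequality gives (5.4).

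Suppose next that $\rho(x)>\ell$. Then all nearby cells contain between $c\rho$ and $C\rho$ points. The cell of $x-x/(2|x|)$ lies in the inward cone at $x$, and all its points are adjacent to $x$. Comparing $u(x)$ with the average over this cell gives the first term in (5.4). A chain of at most $\ell^C$ touching cells inside the cone leads to the cell of $p([y])$. Inequality (5.1) holds along it and gives the second term.

Average (5.4) over $y\in B_x$ and sum over $x$. An edge lies in $x+2\ell^4B$ for at most $\ell^C\rho$ points $x$. Using (5.3) and Lemma 5.3, we obtain

$$\sum_x\deg(x)u(x)^2\le\ell^C\mathcal E(\Omega)+C\int_{\Omega^\circ}g^2\rho^2\le C(hR)^{-2}\mathcal E(\Omega).$$

This is the required inequality. $\square$

### 5.3 Proof of Theorem 3.2

Return to the original scale, and set

$$\Theta_n(r)=\sup_{u\ne0}\frac{\|u\mathbf 1_{\{|x|>r\}}\|_n^2}{E_n(u)+\|u\|_n^2}.$$

Multiply $u$ by a $1/R$-Lipschitz cutoff equal to $0$ on $2RB$ and to $1$ outside $3RB$. Proposition 5.2 gives $\Theta_n(3R)\le CR^{-2}$ w.h.p., for every slow $R$. By monotonicity, $\Theta_n(r'_n)\to0$ in probability for every $r'_n\to\infty$. Equivalently, $\lim_{r\to\infty}\limsup_n\mathbb E\,\Theta_n(r)=0$.

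Fix $\varepsilon>0$. Choose $\varrho_j$ and $n_j$ such that $\mathbb P(\Theta_n(\varrho_j)>1/j)\le\varepsilon2^{-j}$ for $n\ge n_j$. Let $\mathcal A_n'$ be the part of $\mathcal A_n$ on which $\Theta_n(\varrho_j)\le1/j$ for all $j$ with $n_j\le n$. Its probability is at least $1-\varepsilon-o(1)$. It suffices to prove convergence along an arbitrary sequence of samples in $\mathcal A'_n$.

Statements 2 and 3 of Lemma 5.1 and the min-max principle give $\limsup\gamma_{n,k}\le\gamma_k$. By statement 1, every subsequence has a further subsequence along which $\gamma_{n,i}\to\gamma_i'\le\gamma_i$ and $\tilde V_{n,i}\to\psi_i$ in $L^2_{\rm loc}$, for all $i\le k$.

The bounds on $\Theta_n$ show that no mass escapes to infinity, so the $\psi_i$ are orthonormal in $L^2(f^2dx)$. Moreover $E(\psi_i)\le\gamma_i'\le\gamma_i$. By induction on $i$, the variational characterization of eigenvalues shows that $\gamma_i'=\gamma_i$ and that $\psi_i$ is an associated eigenfunction.

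Since $\psi_k$ is continuous, the convergence of $\tilde V_{n,k}$ in $L^2_{\rm loc}$ gives the stated convergence at the observations. $\square$

## 6 Proof of Corollary 3.3

Statement 1 follows from Theorem 3.2, since $\int f\,\mathbf 1\{0<|\psi_2|<\varepsilon\text{ or }|x|>r\}$ tends to zero as $\varepsilon\to0$ and $r\to\infty$.

For the other statements, set

$$Y_n=(n^2\omega h^d)^{-1}\sum_{i,j\le n}\mathbf 1\{|X_i-X_j|\le h\}.$$

We have $\mathbb EY_n\le\int f^2+o(1)$. By Lemma 5.1, w.h.p. $Y_n\ge\|\mathbf 1\|_n^2\ge\int f^2-o(1)$. Hence $\|\mathbf 1\|_n^2\to\int f^2$ in probability. We may argue along sequences of samples in $\mathcal A_n$ for which this convergence and the conclusion of Theorem 3.1 hold.

Since $E_n(V_{n,k})\to0$, every limit of $\tilde V_{n,k}$ is a constant $\psi$. For $k\ge2$, the vector $V_{n,k}$ is orthogonal to $\mathbf 1$. So, for every $r$,

$$|\psi|\int_{rB}f^2\le\limsup\|\mathbf 1_{\{|x|>r\}}\|_n=\Big(\int_{|x|>r}f^2\Big)^{1/2}.$$

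Thus $\psi=0$, which proves statement 2.

By the proof of Cheeger's inequality (Chung, 1997), some threshold of $V_{n,2}$ has normalized cut at most $2\sqrt{2(1-\lambda_{n,2})}=o(h)$. The total degree is $O(n^2h^d)$, so the selected partition cuts $o(n^2h^{d+1})$ edges. Statement 3 now follows from statement 4 of Lemma 5.1. $\square$

## Appendix A. Continuum percolation

### A.1 Background material

We use the Mecke formula, the Harris inequality, and the Poincaré inequality $\operatorname{Var}F\le\mathbb E\int(D_xF)^2$, where the integral is with respect to the intensity measure; see Last and Penrose (2017). We also use the BK inequality, which bounds the probability of vertex-disjoint connections by the product of their probabilities (Heydenreich et al., 2019, Theorem 2.1).

Consider a supercritical homogeneous Poisson graph, and set $\Lambda(z,s)=z+[-s,s]^d$. A *long path* of $\Lambda(z,s)$ is a path in this cube with diameter at least $s$. The pair $(z,s)$ is *good* if such a path exists and all paths of diameter at least $s/2$ in $\Lambda(z,4s)$ are connected within $\Lambda(z,4s)$. By Penrose and Pisztora (1996), see also Chapter 10 of Penrose (2003),

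$$\mathbb P\big((z,s)\text{ is not good}\big)\le C\mathrm e^{-cs}.$$

If $(z,s)$ is good, $s'\ge s/2$ and $\Lambda(z',s')\subset\Lambda(z,4s)$, then the long paths of $\Lambda(z,s)$ and $\Lambda(z',s')$ are connected within $\Lambda(z,4s)$. This is what we call *chaining*.

### A.2 Subcritical clusters in high dimension

Let $P_\sigma$ be the law of the cluster $\mathcal C$ of $0$ in $\mathcal P_\sigma\cup\{0\}$. By the Mecke formula, its restriction to finite connected sets $A=\{0,x_1,\dots,x_m\}$ has density

$$p_\sigma(A)=\prod_{i=1}^m\sigma(x_i)\,\exp\Big(-\int_{A^+}\sigma\Big) \tag{A.1}$$

with respect to $\mathfrak m=\sum_m\frac1{m!}dx_1\cdots dx_m$.

For a constant intensity $a<a_c$, let $\tau(x)$ be the probability that $0$ and $x$ are connected in $\mathcal P_a\cup\{0,x\}$. Then $G=\delta_0+a\tau\,dx$ is the mean measure of $\mathcal C$, and $\chi=\chi(a)=G(\mathbb R^d)$. Set $\varphi=\mathbf 1_B/\omega$.

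Theorems 1.2 and 1.3 of Heydenreich et al. (2019), after a change of scale, provide numbers $\beta=\beta_d\to0$ such that, for $d$ large and $a\in[a_c/2,a_c)$,

$$a_c\omega\le2,\qquad\chi(a)\asymp\frac1{a_c-a},\qquad\sup a^2\tau^{*3}\le\beta,\qquad a|\hat\tau|\le\frac{|\hat\varphi|+\beta}{1-\hat\varphi}. \tag{A.2}$$

By equation (1.14) and Lemma 1.7 of Dickson and Liu (2025), there are functions $\Psi=\Psi_a$ such that, uniformly in the same range of $a$,

$$a\tau=\Psi+\Psi*a\tau,\qquad\int(1+|x|^2)|\Psi(x)|\,dx\le C. \tag{A.3}$$

Given $y,z\in\mathcal C$, some point of $\mathcal C$ is joined to $0$, $y$ and $z$ by disjoint, possibly trivial, paths. The Mecke formula and the BK inequality then give the tree graph bound of Aizenman and Newman (1984): for $F\ge0$,

$$E_a\sum_{y,z\in\mathcal C}F(y,z)\le\iiint F(w+y,w+z)\,G(dw)G(dy)G(dz). \tag{A.4}$$

**Lemma A.1.** *For $d$ large, uniformly in $a\in[a_c/2,a_c)$:*

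1. $\int|x|^2G(dx)\le C\chi^2$;
2. $G(rB)\le Cr^2$ *for* $r\ge1$, *and* $\sup_xG^{*5}(x+B)\le C$;
3. $H*H(B)\le1/25$, *where* $H=G*G-\delta_0$;
4. $P_a(|\mathcal C|\ge m)\le Cm^{-1/2}$, *and this also holds for* $a=a_c$.

**Proof.** 1. By (A.3), $\hat G=1/(1-\hat\Psi)$, so $\hat\Psi$ is real and

$$\hat G(0)-\hat G(k)=\hat G(0)\hat G(k)\big(\hat\Psi(0)-\hat\Psi(k)\big)\le C\chi^2|k|^2 .$$

Let $k\to0$ along each axis and use Fatou's lemma.

2\. By (A.2), $|\hat G(k)|\le C(1+|k|^{-2})$. Bound the indicator of the ball by a Gaussian and apply Parseval's formula, using $d>10$.

3\. We have

$$H*H(B)=\int_B\big(4a^2\tau^{*2}+4a^3\tau^{*3}+a^4\tau^{*4}\big).$$

Since $\mathbf 1_B\le\tau$, the first two terms contribute at most $12\beta$. The third contributes at most $\omega(2\pi)^{-d}\int(a\hat\tau)^4$, and we split this integral in two.

On $\{|\hat\varphi|\le\beta\}$ we have $a|\hat\tau|\le4\beta$. The inequality $\tau\le\mathbf 1_B+a\mathbf 1_B*\tau$ gives $a\int\tau^2\le2+\beta$. By Plancherel's formula, this region contributes at most $32\beta^2(2+\beta)$.

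Elsewhere, $a|\hat\tau|\le4|\hat\varphi|/(1-\hat\varphi^2)$, so the contribution is at most $256\sum_{j\ge2}j^3\,\omega\,\varphi^{*2j}(0)$. The sharp Young inequality (Beckner, 1975), with all exponents equal to $m/(m-1)$, gives $\omega\|\varphi^{*m}\|_\infty\le(\mathrm e/m)^{d/2}$. Hence the sum tends to zero as $d\to\infty$, and so does $H*H(B)$.

4\. This exponent is due to Caicedo and Dickson (2024). We include a short proof by comparison of intensities, an idea used by Hutchcroft (2022). Let $a_c/2\le a'<a<a_c$ and $\bar a=\sqrt{aa'}$. By (A.1),

$$\sqrt{p_a(A)p_{a'}(A)}=p_{\bar a}(A)\exp\big(-\tfrac12(\sqrt a-\sqrt{a'})^2\operatorname{vol}A^+\big).$$

Therefore

$$\int(\sqrt{p_a}-\sqrt{p_{a'}})^2\,d\mathfrak m\le(\sqrt a-\sqrt{a'})^2\,\omega\,\chi(\bar a)\le C(a-a').$$

It follows that $P_a(|\mathcal C|\ge m)\le2\chi(a')/m+C(a-a')$. For $m$ large, take $a'=a_c-m^{-1/2}$ and let $a\uparrow a_c$. The event depends on a bounded region, so the bound holds at $a_c$. It holds below $a_c$ by monotonicity. $\square$

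## Appendix B. Nonlocal energies

The following is a special case of the compactness theorem of Ponce (2004).

**Theorem B.1.** *Let $d\ge2$, $p\in\{1,2\}$ and $r_n\to0$, and let $O$ be a ball. Suppose that $g_n$ is bounded in $L^p(O)$ and that*

$$I_n=r_n^{-d-p}\iint_{O\times O}\mathbf 1\{|x-y|\le r_n\}\,|g_n(x)-g_n(y)|^p\,dx\,dy$$

*is bounded. Then $(g_n)$ is relatively compact in $L^p(O)$. If $g_n\to g$, then*

$$\Big(\int_B|x_1|^p\,dx\Big)\int_O|\nabla g|^p\le\liminf I_n,$$

*where for $p=1$ the second integral is the total variation of $g$.*
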